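\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\newtheorem{Ass}{Assumptions}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\begin{document}
\title{Almost First Order Convergence of the Euler Scheme for Impulse Control of Uniformly Elliptic Stochastic Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Euler discretization with step $h$ of a finite horizon impulse control problem with commensurate delays has error $O(h^{1-\varepsilon})$ for every $\varepsilon>0$. It also yields a sampled-data control for the original system with the same accuracy. The drift, the volatility and the running reward need only be Lipschitz, and all three may depend on the delayed states. We assume a bounded, uniformly elliptic volatility, non-expansive $C^{1,1}$ jumps, semiconcave intervention costs bounded away from zero, a growth condition, and a $C^{1,1}$ terminal reward that no impulse improves. The exponent cannot exceed one. Without ellipticity, or without semiconcavity, the error can be as large as a multiple of $\sqrt h$.
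\end{abstract}

\section{Introduction}
In an impulse control problem one chooses stopping times $\tau_j$ and impulses $\xi_j$ that make a state jump. When the system has a delay $\theta$, its motion between the jumps depends on $\bX_t=(X_t,X_{t-\theta},\dots,X_{t-q\theta})$. Given $\nu=(\tau_j,\xi_j)_{j\le N}$, the state satisfies
\begin{equation}\label{sde}
\begin{aligned}
&dX_t=a(t,\bX_t)dt+b(t,\bX_t)dB_t\quad\text{between impulses},\\
&X^{(j)}\mapsto\Gamma(X^{(j)},\xi_j)\quad\text{at }\tau_j,
\end{aligned}
\end{equation}
where $X^{(j)}$ is the state just before the $j$th impulse. The value $V$ is the supremum of
\begin{equation}\label{J}
J(\nu)=\E\Big[\int_0^Tf(t,\bX_t)dt+g(X_T)-\sum_{j\le N}\ell(X^{(j)},\xi_j,\tau_j)\Big].
\end{equation}

J\"onsson and Perninge \cite{JP} ask whether problems of this kind have an optimal control and whether it can be computed. They prove existence for a class of path-dependent equations. For the computation they discretize time with a step $h$, which gives a Markov problem whose dimension is proportional to $\theta/h$. This leaves two questions.
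\begin{itemize}
\item How far is the value $V^h$ of the Markov problem from $V$?
\item Does its solution give an equally good control for the original system?
\end{itemize}
The order of convergence matters more here than for Markovian systems, since it determines the dimension of the problem that has to be solved.

\subsection{A brief summary of error estimates with and without control}
Without control, the Euler scheme has strong order $1/2$ and, for smooth data, weak order one \cite{TT}. Cl\'ement, Kohatsu-Higa and Lamberton \cite{CKL} proved weak order one for smooth delay equations by Malliavin calculus. For elliptic equations with $\gamma$-H\"older coefficients the classical weak order is $\gamma/2$ \cite{MP}. Holland \cite{Ho} improved this in the case of a H\"older drift.

With control, the value function is not smooth, and the available estimates resemble the strong order. Convergence for controlled delay systems is the subject of Kushner's book \cite{Ku}. Fischer and Nappo \cite{FN} obtained rates, not exceeding $1/2$, for continuously acting controls. For Markovian impulse control, Bonnans, Maroso and Zidani \cite{BMZ} derived fractional rates for monotone schemes by extending Krylov's method \cite{Kr}. For Markovian optimal switching, Gassiat, Kharroubi and Pham \cite{GKP} proved that the Euler scheme has order almost $1/2$; see also \cite{CR}.

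First order is known for some approximations that leave the dynamics untouched. Bally and Pag\`es \cite{BP} obtained it for the restriction of a stopping time to a grid, when the reward is semiconvex. Reisinger and Zhang \cite{RZ} obtained it, up to logarithms, for the penalization of a Markovian impulse problem with regular data.

\subsection{Our contribution and approach}
We prove that $|V-V^h|=O(h^{1-\varepsilon})$ for every $\varepsilon>0$, and that an explicit feedback rule is optimal for \eqref{sde}--\eqref{J} to the same accuracy. An accuracy $\epsilon$ is therefore reached in dimension $\epsilon^{-1-o(1)}$, whereas order $1/2$ asks for $\epsilon^{-2}$. To our knowledge, no order above $1/2$ has been published for this scheme in impulse control with delay.

As in \cite{JP}, the functions $a,b,f$ are only Lipschitz, the jumps are non-expansive, and the costs are bounded away from zero. Our main additional hypotheses are that $b$ is bounded and uniformly elliptic, that $\Gamma$ is $C^{1,1}$, and that $\ell$ is semiconcave. The full list is Assumptions \ref{A}. We do not treat distributed delays, the quadratic costs of the numerical example in \cite{JP}, or the error made in solving the Markov problem.

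The local error of the scheme is, to leading order, the error in the volatility multiplied by the Hessian of the value function. The first factor has size $\sqrt h$, and the second is discontinuous and depends on the past. We obtain the missing factor $\sqrt h$ from three facts, each valid up to a factor $h^{-\varepsilon}$.
\begin{itemize}
\item The error in a Lipschitz coefficient, integrated over a time interval of length $\delta$, has size $h\sqrt\delta$.
\item The Hessian of the discrete value function, smoothed over one time step, is bounded.
\item Along a well controlled trajectory this Hessian changes on average by $\sqrt\delta$ in time $\delta$. The reason is that the trajectory only approaches the intervention region when it is about to pay a fixed cost, which it can do only a few times.
\end{itemize}
The global error is then a Young integral \cite{Yo} of two paths of regularity $1/2$, and such an integral loses only a logarithm. No regularity of the free boundary is used.

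Several of the tools are borrowed. Quadrature estimates are a standard device for rough coefficients, see \cite{BDG}. Postponing an intervention by means of semiconvexity is the idea of \cite{BP}. The use of semiconcavity in the regularity theory of impulse control goes back to \cite{CF}. The expansion in Lemma \ref{path} is an averaged form of Gubinelli's controlled paths \cite{Gu}.

Section 2 contains the formulation and the main theorem. Section 3 gives stability and averaging estimates for the state. In Section 4 we prove a verification theorem under a regularity hypothesis on the discrete value functions, and in Section 5 we show that this hypothesis holds. Section 6 treats switching and the Markovian case, and gives the examples on sharpness.

\section{Formulation, Assumptions and Auxiliary results}
Let $B$ be a multidimensional Brownian motion with completed natural filtration $\{\F_t\}$. The state takes values in $\R^d$, equals a given function $\alpha$ on $[-q\theta,0)$, and has $X_{0-}=\alpha(0)$. A control consists of an a.s.\ finite number $N$ of stopping times $0\le\tau_1\le\tau_2\le\dots\le T$ and $\F_{\tau_j}$-measurable impulses $\xi_j$ in a compact metric space $U$. Simultaneous impulses are executed in order, and $X$ is right-continuous.

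\begin{Ass}\label{A}
There are constants $K,c>0$ such that the following hold.

(i) $a,b,f,\alpha$ are Lipschitz in all their variables, and $T/\theta$ is rational.

(ii) $\Sigma:=bb^\top$ satisfies $K^{-1}I\le\Sigma\le KI$.

(iii) $\Gamma$ is continuous, $|\Gamma(x,u)-\Gamma(y,u)|\le|x-y|$, and $D_x\Gamma(\cdot,u)$ is $K$-Lipschitz.

(iv) $\ell\ge c$ is continuous and $K$-Lipschitz in $(x,t)$, and $\ell(x,u,t)-K|x|^2$ is concave in $x$.

(v) $g$ is bounded with a bounded Lipschitz gradient, and $g(\Gamma(x,u))-\ell(x,u,T)\le g(x)$.

(vi) Either $a$ and $f$ are bounded, or $|\Gamma(x,u)|\le K\vee|x|$.
\end{Ass}
The setting of \cite{JP} has $g=0$, for which (v) holds, and the second alternative in (vi).

Let $h=T/n=\theta/m$ with integers $n,m$, and put $t_i=ih$. The \emph{Euler problem} is obtained by allowing impulses only at grid times, and by replacing $(t,\bX_t)$ with $(t_i,\bX_{t_i})$ in $a,b,f$ for $t\in[t_i,t_{i+1})$. Its value is $V^h$.

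A \emph{history} at index $i$ is a sequence $z=(z_l)_{-qm\le l<i}$, and $zx$ denotes $z$ with $x$ appended. For $F\in\{a,b,\Sigma,f\}$ put $F_i(z,x)=F(t_i,x,z_{i-m},\dots,z_{i-qm})$. For a finite, possibly empty, word $\bu$ of simultaneous impulses, let $\Gamma_\bu$ be the composed jump and $\ell_\bu(x,t)$ the total cost. Write $G_S\phi(x)=\E\phi(x+S^{1/2}\zeta)$, with $\zeta$ standard Gaussian. The \emph{Bellman family} is defined by $v_i=g$ for $i\ge n$ and, for $i<n$,
\begin{equation}\label{bell}
\begin{aligned}
w_i(z,x)&=hf_i(z,x)+G_{h\Sigma_i(z,x)}[v_{i+1}(zx,\cdot)]\big(x+ha_i(z,x)\big),\\
v_i(z,x)&=\sup_\bu\{w_i(z,\Gamma_\bu x)-\ell_\bu(x,t_i)\}.
\end{aligned}
\end{equation}
By discrete-time dynamic programming, $v_i(z,x)$ is the value of the Euler problem started from $(i,z,x)$. We set
\[
\M v_i(z,x)=\max_{u\in U}\{v_i(z,\Gamma(x,u))-\ell(x,u,t_i)\},\qquad\beta_i=v_i-w_i,\qquad\gamma_i=v_i-\M v_i,
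\]
and $\beta_n=0$. For $i<n$ the functions $\beta_i$ and $\gamma_i$ are nonnegative, and at each point one of them vanishes.

\begin{Def}\label{rule}
The \emph{rule with tolerance} $\varkappa\in(0,c)$ acts as follows at a decision time $t_i<T$. Let $Z_i=(X_{t_l})_{l<i}$ be the sampled history. As long as the current state $x$ has $\gamma_i(Z_i,x)\le\varkappa$, apply a Borel selection of the maximizer in $\M v_i(Z_i,x)$.
\end{Def}
Each such impulse raises $v_i$ by at least $c-\varkappa$, so for bounded rewards the loop ends. Our main result is the following.

\begin{Thm}\label{main}
Let Assumptions \ref{A} hold and let $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$ such that, for all sufficiently small steps $h$ dividing $T$ and $\theta$,
\[
|V-V^h|\le C_\varepsilon h^{1-\varepsilon}\qquad\text{and}\qquad J(\nu^h)\ge V-C_\varepsilon h^{1-\varepsilon}.
\]
Here $\nu^h$ is the rule with tolerance $h^{1-\varepsilon/2}$, applied to the original system at all grid times. If $a$ or $f$ is unbounded, the rule is computed with their state arguments projected onto the ball of radius $(\log\frac1h)^{2/3}$, and it is switched off when the state leaves this ball.
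\end{Thm}

Until the last step of the proof, at the end of Section 5, we assume that $h$ is small and that
\begin{equation}\label{R}
|a|,|f|\le R,\qquad 1\le R=O\big((\log\tfrac1h)^{2/3}\big).
\end{equation}
Then $|v_i|,|w_i|\le\bar v:=TR+\sup|g|$. The supremum in \eqref{bell} is attained by a word of length at most $2\bar v/c$. Constants implicit in $O(\cdot)$ do not depend on $h$ or $R$, and $C$ denotes a generic quantity of size $O(R^{O(1)})$. A reader interested in bounded data can regard $R$ and $C$ as constants.

We write $Y\prec y$, or $Y=\tO(y)$, if $y$ is deterministic and $\|Y\|_{L^p}=O(h^{-\varepsilon}y)$ for every fixed $p<\infty$ and $\varepsilon>0$. The bound must be uniform in all indices and arguments. Thus $C\prec1$ and $\log\frac1h\prec1$. An event is \emph{negligible} if its probability is $O(h^p)$ for all $p$. We use the following consequences of the H\"older and Markov inequalities without comment.
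\begin{itemize}
\item The relation $\prec$ respects products, conditional expectations, and maxima over $h^{-O(1)}$ variables.
\item If $Y\prec y$, then $\{|Y|>h^{-\varepsilon}y\}$ is negligible.
\item If $Y\prec1$ and $Y'\prec h^{-O(1)}$, then $\E|YY'|\prec\E|Y'|+h^{10}$.
\end{itemize}

We also need some facts on Gaussian smoothing. A covariance $S$ is \emph{of order $\delta$} if $K^{-1}\delta I\le S\le K\delta I$. In that case, for $r\ge1$,
\begin{equation}\label{herm}
D^rG_S\phi(x)=\delta^{-r/2}\,\E[\phi(x+S^{1/2}\zeta)\mathcal H_r(\zeta)],\qquad\frac{d}{d\lambda}G_{S+\lambda A}\phi=\tfrac12A:D^2G_{S+\lambda A}\phi,
\end{equation}
where $\mathcal H_r$ is a polynomial with bounded coefficients and mean zero. Hence
\begin{align}
|D^rG_S\phi|&\le CL\delta^{(1-r)/2}&&\text{if }\Lip\phi\le L,\label{G1}\\
|D^rG_S\phi(x)|&\le CL\delta^{1-r/2}&&\text{if }|\phi(y)|\le L(|y-x|^2+\delta)\text{ for all }y.\label{G2}
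\end{align}
For $r\ge2$ one may first subtract an affine function in \eqref{G2}. Finally, if $Y$ is Gaussian with covariance of order $\delta$, the $L^1$ Poincar\'e inequality \cite{Pi} states that
\begin{equation}\label{poin}
\E|\phi(Y)-\E\phi(Y)|\le C\sqrt\delta\,\E|D\phi(Y)|.
\end{equation}

\section{Stability and averaging of the state dynamics}
We start with a rough estimate, which only uses the Lipschitz conditions and the non-expansiveness of $\Gamma$.

\begin{Lem}\label{stab}
If $i\le j\le n$ and $z'$ extends $z$, then
\begin{equation}\label{lsc}
v_j(z',y)\ge v_i(z,x)-C\big(|y-x|+\sqrt{t_j-t_i}\big).
\end{equation}
In particular $v_i(z,\cdot)$ is $C$-Lipschitz. Moreover, for fixed bounded data, $\liminf_{h\to0}V^h\ge V$.
\end{Lem}
\begin{proof}
Put $\delta=t_j-t_i$, and let $X$ be the Euler state under an optimal control from $(i,z,x)$. At each grid time, the conditional mean of the number of remaining impulses is at most $2\bar v/c$. The energy inequality for increasing processes gives $\E N^p\le p!(2\bar v/c)^p$.

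Let $X'$ start from $(j,z',y)$. At $t_j$ it receives all impulses that $X$ received in $[t_i,t_j)$, and afterwards it copies those of $X$. This control earns at most $v_j(z',y)$; for $j=n$ we use (v). Let $\omega$ be the oscillation of the continuous part of $X$ on $[t_i,t_j]$, so that $\|\omega\|_{L^4}\le C\sqrt\delta$. By non-expansiveness, corresponding states of $X$ and $X'$ differ by at most $|x-y|+(N+1)\omega$, up to and including the moment when $X'$ has caught up.

From then on, impulses do not increase $|X-X'|^2$. The coefficients differ by $O(\sup|X-X'|)$, the supremum being over the times elapsed since $t_j$. The exceptions are at most $q(j-i)$ steps, on which they differ by at most $C$. It\^o's formula and the Burkholder--Davis--Gundy and Gr\"onwall inequalities therefore bound the largest difference by $C(|x-y|+\sqrt\delta)$ in $L^2$. The rewards differ by at most $C(1+N)$ times the sum of $\delta$ and this difference. This proves \eqref{lsc}.

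For the last claim it suffices to consider controls with $N\le N_0$, because $f,g$ are bounded and $\ell>0$. Let $X$ be the exact state, and let $X'$ be the Euler state when the impulse times are rounded up to the grid. Let $\omega\prec\sqrt h$ bound the oscillations of their continuous parts within a step. On a step without impulses, $X-X'$ changes by the difference of the continuous parts. On each of the at most $N_0$ other steps, its norm grows by at most $(N_0+2)\omega$. Outside $(q+1)N_0$ steps, the coefficients on step $i$ differ by $O(\max_{l\le i}|X_{t_l}-X'_{t_l}|+\omega+h)$. Doob's and Gr\"onwall's inequalities give $\max_l|X_{t_l}-X'_{t_l}|\to0$ in $L^2$, so the rewards converge.
\end{proof}

The next lemma finds cancellation in a sum of $k$ terms of size $\sqrt h$.

\begin{Lem}\label{chain}
Let $S_i(x)$ and $\hat S_i(x)$ be covariances of order one that are $C$-Lipschitz in $x\in\R^{d_1}$. Let $W_0,\dots,W_k$, $k\le n$, be adapted to a filtration $\{\mathcal G_i\}$ and satisfy
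\[
W_{i+1}=W_i+\zeta_i+\tO(h),
\]
where $\zeta_i$ is $\mathcal G_{i+1}$-measurable with law $N(0,hS_i(W_i))$ given $\mathcal G_i$. Let $\Lip\phi_i\le C$ and $0<\tau\le h$, and put $\chi_i(x)=G_{\tau\hat S_i(x)}\phi_i(x)-\phi_i(x)$. Then
\[
\sum_{i<k}\chi_i(W_i)\prec\sqrt{kh}.
\]
\end{Lem}
\begin{proof}
Fix $\varepsilon\in(0,1/3)$ and put $\omega=h^\varepsilon$. Splitting the sum into $O(\omega^{-3})$ parts costs a factor $O(h^{-3\varepsilon})$. Since $\varepsilon$ is arbitrary, we may assume $\delta:=kh\le\omega^3$. Then, outside a negligible event, all $W_i$ lie in the ball of radius $\omega$ around $W_0$. Let $S_i^*$ be $S_i$ composed with the projection onto this ball, and let $S_i^0=S_i(W_0)$. Thus $|S_i^*-S_i^0|\le C\omega$.

Say that a sequence of functions $(\chi_i)$ has \emph{size} $A$ if
\[
|G_S\chi_i|\le A\sqrt{h/(j+1)},\qquad\Lip(G_S\chi_i)\le A/(j+1)
\]
for all $i$, all $0\le j\le k$ and all $S$ of order $jh$. To estimate sizes we use the following identity. Let $S(x)$ be of order one, let $S$ and a symmetric matrix field $E$ be bounded by $C$ and $C$-Lipschitz, and let $s>0$. The chain rule, \eqref{herm} and \eqref{G1} give
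\begin{equation}\label{div}
E(x):(D^2G_{sS(x)}\phi)(x)=\dv_x\big[E(x)(\nabla G_{sS(x)}\phi)(x)\big]+O(C\Lip\phi).
\end{equation}
Indeed, the derivative through $S(x)$ involves only $sD^3G_{sS}\phi$, which is bounded by $C\Lip\phi$.

The given functions satisfy $|\chi_i|\le C\sqrt h$, $\Lip\chi_i\le C$ and $\chi_i=\frac12\int_0^\tau\hat S_i:D^2G_{s\hat S_i}\phi_i\,ds$. By \eqref{div}, $\chi_i=h\dv H+hH'$ with $|H|,|H'|\le C$. By \eqref{herm} they have size $C$.

Now let $(\chi_i)$ be any $\mathcal G_0$-measurable sequence of deterministic size $A$. Define $\psi_k=0$ and $\psi_i=\chi_i+G_{hS_i^0}\psi_{i+1}$. Then $|\psi_i|\le2A\sqrt\delta$ and $\Lip\psi_i\le L:=CA\log\frac1h$. Put
\[
\chi_i'(x)=G_{hS_i^*(x)}\psi_{i+1}(x)-G_{hS_i^0}\psi_{i+1}(x).
\]
Outside the negligible event,
\begin{align*}
\sum_i\chi_i(W_i)={}&\psi_0(W_0)+\sum_i\big[\psi_{i+1}(W_{i+1})-\psi_{i+1}(W_i+\zeta_i)\big]\\
&+\sum_i\big[\psi_{i+1}(W_i+\zeta_i)-G_{hS_i(W_i)}\psi_{i+1}(W_i)\big]+\sum_i\chi_i'(W_i).
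\end{align*}
The first three terms are $\prec A\sqrt\delta$, the third because it is a martingale.

By \eqref{herm} and \eqref{G1}, $|\chi_i'|\le CL\omega\sqrt h$ and $\Lip\chi_i'\le CL(\omega+\sqrt h)$. Interpolating between $S_i^0$ and $S_i^*$ and applying \eqref{div} with $E=S_i^*-S_i^0$, we get $\chi_i'=h\dv H+hH'$ with $|H|\le CL\omega$ and $|H'|\le CL$. Since $\sqrt{jh}\le\omega$ for $j\le k$, the sequence $(\chi_i')$ has size $CL\omega\prec Ah^\varepsilon$. After $\lceil1/\varepsilon\rceil$ repetitions the size is $\prec h$, and the remaining sum is $\prec kh^{3/2}\prec\sqrt\delta$.
\end{proof}

We shall compare the Bellman family of step $h$ with two systems.
\begin{itemize}
\item[(E)] The exact system, with impulses at the times $t_i$.
\item[(D)] The Euler system of doubled step $2h$, with impulses at the times $t_{2i}$. Here $n$ and $m$ are even.
\end{itemize}
In either system, let $F(s)$ be the value of $F\in\{a,b,f\}$ that is used at time $s$. Put
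\[
F_i=F(t_i,\bX_{t_i}),\qquad I_i(F)=\int_{t_i}^{t_{i+1}}(F(s)-F_i)\,ds.
\]
No jump separates the arguments of $F(s)$ and $F_i$. Hence $F(s)-F_i\prec\sqrt h$ on $[t_i,t_{i+1})$, and $I_i(F)\prec h^{3/2}$.

\begin{Lem}\label{quad}
In (E) and in (D), for a control with $N\prec1$, the sum of $I_i(F)$ over any $k$ consecutive indices is $\prec h\sqrt{kh}$.
\end{Lem}
\begin{proof}
In (D) we may discard two terms, so that the endpoints are even. Cut the interval at all times that are congruent modulo $\theta$ to $0$ or to an impulse time. This gives $O(1+N)$ pieces, each of which is one of $O(n^2)$ deterministic intervals. It is therefore enough to treat a deterministic interval $[s_0,s_1)\subset[j\theta,(j+1)\theta)$, on the event that none of its translates by $0,-\theta,\dots,-j\theta$ has an impulse in its interior.

On this event $(X_{s_0+t-l\theta})_{0\le l\le j}$, for $t<s_1-s_0$, coincides with the solution $W$ of an equation without delay or impulses. In (D) it coincides with the Euler scheme of step $2h$ for that equation. The coefficients are Lipschitz, with $\alpha$ entering as a dependence on time. The volatility $\sigma$ is block diagonal and uniformly elliptic. The driving noise $\hat B_t=(B_{s_0+t-l\theta}-B_{s_0-l\theta})_l$ is a Brownian motion, since the translates are disjoint.

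The initial value $W_0$ depends on $\hat B$, and we remove this dependence by rounding. Let $W^x$ be the solution from a deterministic point $x$, and let $x^*$ be $W_0$ with each coordinate rounded to $h^2\mathbb Z$. The system is triangular, so each block of $W^{x^*}$ is adapted to $\{\F_t\}$ on its own time interval. The usual stability estimate, applied block by block, gives $\sup|W^{x^*}-W|\prec h^2$. Moreover $W_0\prec1$, because $|\Gamma(x,u)|\le|x|+C$ and $N\prec1$. Outside a negligible event, $x^*$ thus lies in a fixed set of $h^{-O(1)}$ points. It remains to prove the estimate for $W^x$, uniformly in $x$.

Shift $s_0$ to $0$ and regard $F$ as a function of $(t,W^x_t)$. Put $T_i(\tau)=F(t_i+\tau,W^x_{t_i+\tau})-F(t_i,W^x_{t_i})$. The sum to be estimated is $\int_0^h\sum_iT_i(\tau)d\tau$ in (E), and $h\sum_{i\text{ even}}T_i(h)$ in (D). In both cases
\[
W^x_{t_i+\tau}=W^x_{t_i}+\sigma(t_i,W^x_{t_i})(\hat B_{t_i+\tau}-\hat B_{t_i})+\tO(h).
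\]
Hence $T_i(\tau)$ is the sum of $\chi_i(W^x_{t_i})$, a martingale difference $\prec\sqrt h$, and $\tO(h)$. Here $\chi_i$ is as in Lemma \ref{chain}, with $\phi_i=F(t_i,\cdot)$ and $\hat S_i=S_i=\sigma\sigma^\top(t_i,\cdot)$. That lemma, with $\phi_i=0$ for odd $i$ in (D), completes the proof.
\end{proof}

For a random sequence $(\Theta_i)_{0\le i<n}$, which we always extend by zero to $i\ge n$, define the average
\[
\av{\Theta_i}=h\sum_{0\le i<n}\E|\Theta_i|.
\]

\begin{Lem}\label{young}
In the setting of Lemma \ref{quad}, suppose that $\Theta_i\prec1$ and that $\av{\Theta_{i+k}-\Theta_i}\prec\sqrt{kh}$ for all powers of two $k\le n$. Then $\E|\sum_i\Theta_i\cdot I_i(F)|\prec h$.
\end{Lem}
\begin{proof}
Pad both sequences with zeros to a length in $[n,2n)$ that is a power of two. For a dyadic block $A$, let $\Theta_A$ be the mean of $\Theta_i$ over $A$, and let $I_A$ be the sum of $I_i(F)$ over $A$. If $A'$ and $A''$ are the halves of $A$, then
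\[
\Theta_{A'}\cdot I_{A'}+\Theta_{A''}\cdot I_{A''}-\Theta_A\cdot I_A=\tfrac12(\Theta_{A'}-\Theta_{A''})\cdot(I_{A'}-I_{A''}).
\]
Our sum equals the sum of these expressions over all $A$, plus the term $\Theta_A\cdot I_A\prec h$ of the largest block. By Lemma \ref{quad}, the blocks with halves of length $k$ contribute at most $\tO(h\sqrt{kh})\,k^{-1}\sum_i|\Theta_{i+k}-\Theta_i|$. This has mean $\prec h$, and there are $O(\log\frac1h)$ values of $k$.
\end{proof}

\section{Verification theorem}
In this section we run the rule of Definition \ref{rule} in the systems (E) and (D), and show that it earns almost $V^h$. We first state what is needed from the Bellman family. For $i<n$ put
\[
p_i(z,x)=\nabla G_{h\Sigma_i(z,x)}[v_{i+1}(zx,\cdot)](x).
\]
By Lemma \ref{stab}, $|p_i|\le C$.

\begin{Def}\label{reg}
The Bellman family is \emph{regular} if the following hold for all $i<n$, $j\ge i$, $x,y\in\R^d$ and histories $z,\tilde z$ at index $i$. Here $z'$ is any history at index $j$ that extends $z$, $p=p_i(z,x)$, and $\delta=t_j-t_i+h$.
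\begin{enumerate}
\item[(R1)] $|v_j(z',y)-v_i(z,x)-p\cdot(y-x)|\prec|y-x|^2+\delta$.
\item[(R2)] $|\nabla_yv_j(z',y)-p|\prec|y-x|+\sqrt\delta$ wherever the gradient exists.
\item[(R3)] $|v_i(z,x)-v_i(\tilde z,x)|\prec h\sum_l1\wedge|z_l-\tilde z_l|$.
\item[(R4)] $|w_i(z,y)-w_i(z,x)-p\cdot(y-x)|\prec|y-x|^2+h|y-x|$.
\item[(R5)] If $j<n$ and $\beta_j(z',y)>0$, then $\gamma_i(z,x)\prec|y-x|^2+\delta$.
\end{enumerate}
\end{Def}
By (R1) and \eqref{G2}, for every $j$ and every $S$ of order $\delta\ge h$,
\begin{equation}\label{Dr}
|D^rG_S[v_j(z,\cdot)]|\prec\delta^{1-r/2},\qquad r\ge2.
\end{equation}

\begin{Thm}\label{ver}
Suppose that the Bellman family is regular, and fix $\eta\in(0,1)$. Apply the rule with tolerance $h^{1-\eta}$ in (E) at all grid times, or in (D) at the even grid times. Then the expected reward in that system is at least $V^h-\tO(h^{1-\eta})$.
\end{Thm}

We keep these hypotheses for the rest of the section. Let $X_i^-$ and $X_i$ be the states before and after the impulses at $t_i$. Write $\E_i$ for expectation given $\F_{t_i}$, and $\Delta B_i=B_{t_{i+1}}-B_{t_i}$. Define
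\begin{align*}
Y_{i+1}&=X_i+ha_i+b_i\Delta B_i,\\
\rho_i&=X_{i+1}^--Y_{i+1}=I_i(a)+\int_{t_i}^{t_{i+1}}(b(s)-b_i)dB_s,\\
\mu_i&=v_{i+1}(Z_{i+1},Y_{i+1})-\E_iv_{i+1}(Z_{i+1},Y_{i+1}),\\
\mathcal E_i&=I_i(f)+v_{i+1}(Z_{i+1},X_{i+1}^-)-v_{i+1}(Z_{i+1},Y_{i+1}).
\end{align*}
Thus $Y_{i+1}$ is the Euler step and $\mathcal E_i$ is the local error. We have $\rho_i\prec h$, $\mu_i\prec\sqrt h$ and $\mathcal E_i\prec h$. The purpose of the tolerance is the first statement of the next lemma.

\begin{Lem}\label{tele}
Outside a negligible event, $\beta_i(Z_i,X_i)=\beta_{i+1}(Z_{i+1},Y_{i+1})=0$ for all $i<n$. Moreover $N\prec1$, and the expected reward is at least $V^h+\E\sum_i\mathcal E_i-\tO(h^{1-\eta})$.
\end{Lem}
\begin{proof}
Let $i'\in\{i-1,i\}$ be the last decision index. The rule leaves the state with $\gamma_{i'}(Z_{i'},X_{i'})>h^{1-\eta}$. The points $X_i$ and $Y_{i+1}$ are within $\tO(\sqrt h)$ of $X_{i'}$, so the first claim follows from (R5).

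Suppose that $N_i$ impulses with total cost $c_i$ are made at $t_i$. Then $v_i(Z_i,X_i)-c_i\ge v_i(Z_i,X_i^-)-h^{1-\eta}N_i$. Also, by \eqref{bell},
\[
\int_{t_i}^{t_{i+1}}f(s)ds+v_{i+1}(Z_{i+1},X_{i+1}^-)=v_i(Z_i,X_i)-\beta_i(Z_i,X_i)+\mu_i+\mathcal E_i.
\]
Summing over $i$, we obtain
\[
\int_0^Tf(s)ds+g(X_T)-\sum_ic_i\ge V^h+\sum_i\big(\mu_i+\mathcal E_i-\beta_i(Z_i,X_i)\big)-h^{1-\eta}N.
\]
The sum on the right is $\prec1$ and $\sum_ic_i\ge cN$, so $N\prec1$. Taking expectations gives the last claim.
\end{proof}

For $i<n$ we define derivatives of the value at scale $k$, with the history frozen after $t_i$, by
\[
\Theta^r_{i,k}=D^rG_{kh\Sigma_i}[v_{i+k}(Z_iX_i\cdots X_i,\cdot)](X_i).
\]
Put $P_i=\Theta^1_{i,1}=p_i(Z_i,X_i)$ and $Q_i=\Theta^2_{i,1}$. Both are $\prec1$. The following is the central estimate.

\begin{Lem}\label{path}
For all powers of two $k\le n$, with $\delta=kh$,
\[
\av{Q_{i+k}-Q_i}\prec\sqrt\delta,\qquad\av{P_{i+k}-P_i-Q_ib_i(B_{t_{i+k}}-B_{t_i})}\prec\delta.
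\]
\end{Lem}
\begin{proof}
Call $i$ \emph{bad} if one of the following occurs:
\begin{itemize}
\item $i+2k\ge n$;
\item an impulse is made at an index in $(i-lm,i-lm+2k]$ for some $0\le l\le q$;
\item the negligible event of Lemma \ref{tele}.
\end{itemize}
Each impulse makes at most $2k(q+1)$ indices bad. Since $N\prec1$,
\begin{equation}\label{bad}
\av{\mathbf 1_{\{i\text{ bad}\}}}\prec\delta.
\end{equation}
An estimate stated for good $i$ is understood to be multiplied by the indicator of that event.

Put $Y'=X_i+b_i(B_{t_{i+k}}-B_{t_i})$ and $Y''=X_i+b_i(B_{t_{i+2k}}-B_{t_i})$. For good $i$ and $i\le j\le i+2k$, the differences $X_j-X_i$ and $F_j-F_i$ are $\prec\sqrt\delta$. Stopping the martingale $\sum_j(b_j-b_i)\Delta B_j$ at the first jump of an argument of $b$, we also get
\begin{equation}\label{close}
X_{i+k}-Y'\prec\delta,\qquad X_{i+2k}-Y''\prec\delta\qquad\text{for good }i.
\end{equation}

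\emph{Step 1: change of scale.} Let $i$ be good and $i+k\le j<i+2k$. Then $v_j(Z_j,X_j)=hf_j+v_{j+1}(Z_{j+1},Y_{j+1})-\mu_j$. By (R2),
\[
v_{j+1}(Z_{j+1},X_{j+1})-v_{j+1}(Z_{j+1},Y_{j+1})=P_i\cdot\rho_j+\tO(h\sqrt\delta).
\]
The increment of $v_j(Z_j,X_j)-P_i\cdot X_j$ from $j$ to $j+1$ therefore equals
\begin{equation}\label{incr}
\mu_j-P_i\cdot b_j\Delta B_j-h(f_i+P_i\cdot a_i)+\tO(h\sqrt\delta).
\end{equation}
For every $i<n$, put $\phi_l(y)=v_{i+l}(Z_iX_i\cdots X_i,y)-v_i(Z_i,X_i)-P_i\cdot(y-X_i)$ and
\[
\Psi_i=\phi_{2k}(Y'')-\phi_k(Y')+\delta(f_i+P_i\cdot a_i)-\sum_{i+k\le j<(i+2k)\wedge n}(\mu_j-P_i\cdot b_j\Delta B_j).
\]
By (R1) and the Burkholder--Davis--Gundy inequality, $\Psi_i\prec\sqrt\delta$.

For good $i$ we have $\Psi_i\prec\delta^{3/2}$. To see this, sum \eqref{incr} over $j$. Freezing the histories costs $\tO(\delta^{3/2})$ by (R3). Replacing $X_{i+k},X_{i+2k}$ with $Y',Y''$ costs the same, by (R2) and \eqref{close}. Together with \eqref{bad} this gives $\av{\Psi_i}\prec\delta^{3/2}$.

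Now $\E_{i+k}\Psi_i$ equals $(G_{\delta\Sigma_i}\phi_{2k}-\phi_k)(Y')$ plus an $\F_{t_i}$-measurable term. By \eqref{herm}, with $\zeta=(\delta\Sigma_i)^{-1/2}(Y'-X_i)$,
\[
\Theta^r_{i,2k}-\Theta^r_{i,k}=D^rG_{\delta\Sigma_i}[G_{\delta\Sigma_i}\phi_{2k}-\phi_k](X_i)=\delta^{-r/2}\,\E_i[\Psi_i\mathcal H_r(\zeta)].
\]
Hence $\av{\Theta^r_{i,2k}-\Theta^r_{i,k}}\prec\delta^{(3-r)/2}$ for $r=1,2,3$. For $r=1,2$ we sum this over the smaller scales. For $r=3$ we sum over the larger scales, and use \eqref{Dr} at the largest, where $\delta\ge T/2$. The result is
\begin{equation}\label{scales}
\av{\Theta^r_{i,k}-\Theta^r_{i,1}}+\av{\Theta^r_{i,2k}-\Theta^r_{i,1}}\prec\delta^{(3-r)/2}\quad(r=1,2),\qquad\av{\Theta^3_{i,k}}\prec1.
\end{equation}

\emph{Step 2: change of time.} Put $\psi_i=G_{\delta\Sigma_i}[v_{i+2k}(Z_iX_i\cdots X_i,\cdot)]$, so that $\Theta^r_{i,2k}=\E_iD^r\psi_i(Y')$. For good $i$, one passes from $D^r\psi_i(Y')$ to $\Theta^r_{i+k,k}$ by three changes:
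\begin{itemize}
\item the history changes, which moves the function uniformly by $\tO(\delta^{3/2})$;
\item the covariance changes by $\tO(\delta^{3/2})$;
\item the point of evaluation changes by $\tO(\delta)$.
\end{itemize}
By \eqref{herm} and \eqref{Dr}, each costs $\tO(\delta^{(3-r)/2})$. For bad $i$, both quantities are $\prec1$ if $r\le2$, and $\prec\delta^{-1/2}$ if $r=3$. By \eqref{bad},
\begin{equation}\label{time}
\av{\Theta^r_{i+k,k}-D^r\psi_i(Y')}\prec\delta^{(3-r)/2},\qquad r=1,2,3.
\end{equation}
In particular $\av{D^3\psi_i(Y')}\prec1$, by \eqref{scales}. We apply \eqref{poin} conditionally on $\F_{t_i}$, first to $D^2\psi_i$ and then to $y\mapsto\nabla\psi_i(y)-\Theta^2_{i,2k}y$. This yields
\[
\av{D^2\psi_i(Y')-\Theta^2_{i,2k}}\prec\sqrt\delta,\qquad\av{\nabla\psi_i(Y')-\Theta^1_{i,2k}-\Theta^2_{i,2k}(Y'-X_i)}\prec\delta.
\]
Combining these with \eqref{time}, \eqref{scales} and $Y'-X_i\prec\sqrt\delta$ proves the lemma.
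\end{proof}

\begin{proof}[Proof of Theorem \ref{ver}]
By Lemma \ref{tele} it suffices to show that $\E\sum_i\mathcal E_i\prec h$. Suppose that $i+1<n$ and that no impulse is made at $t_{i+1}$. Outside the negligible event, both values of $v_{i+1}$ in $\mathcal E_i$ are values of $w_{i+1}$, so (R4) gives
\[
\mathcal E_i=I_i(f)+P_{i+1}\cdot\rho_i+\tO(h^2).
\]
For the at most $N+1$ other indices the same holds with error $\tO(h)$. By Lemma \ref{path} with $k=1$, and since $\rho_i\prec h$, replacing $P_{i+1}$ with $P_i+Q_ib_i\Delta B_i$ changes the expected sum by $\tO(h)$. Using It\^o's isometry and $|\Delta B_i||I_i(a)|\prec h^2$, we find
\[
\E\sum_i\mathcal E_i=\E\sum_i\big[I_i(f)+P_i\cdot I_i(a)+Q_ib_i:I_i(b)\big]+\tO(h).
\]
We have $\av{b_{i+k}-b_i}\prec\sqrt{kh}$ by \eqref{bad}. With Lemma \ref{path}, it follows that the sequences $1$, $P_i$ and $Q_ib_i$ satisfy the hypotheses of Lemma \ref{young}. That lemma finishes the proof.
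\end{proof}

\section{Regularity of the Bellman family}
The main task of this section is to prove the following.

\begin{Thm}\label{exist}
Under Assumptions \ref{A} and \eqref{R}, the Bellman family is regular.
\end{Thm}

Let $L_i(z,x)$ be the least $L$ for which there is a vector $p$, with $|p|$ at most the Lipschitz bound of Lemma \ref{stab}, such that
\begin{equation}\label{L}
|v_i(z,x+e)-v_i(z,x)-p\cdot e|\le L(|e|^2+h)\qquad\text{for all }e\in\R^d.
\end{equation}
We have $L_i\le C/\sqrt h$ and $L_n\le C$. We shall prove $L_i\prec1$ by two nested inductions. The outer one goes backwards in time by one delay, and the inner one goes downwards in the value of $v_i$ by half the fixed cost.

In the next three lemmas we assume that, for some $l_0<n$ and $\Lambda\ge1$,
\begin{equation}\label{ind}
L_l\le\Lambda\quad\text{everywhere, for all }l_0<l\le n.
\end{equation}

\begin{Lem}\label{mem}
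If $z$ and $\tilde z$ differ only in the entry $j\ge l_0-m$, then $|v_i(z,x)-v_i(\tilde z,x)|\le C\Lambda h\,(1\wedge|z_j-\tilde z_j|)$.
\end{Lem}
\begin{proof}
The recursion \eqref{bell} is non-expansive in the supremum norm. The entry $j$ occurs in its coefficients only at the indices $l=j+m,\dots,j+qm$, where it changes $f_l,a_l,\Sigma_l$ by at most $C(1\wedge|z_j-\tilde z_j|)$. At these indices $l+1>l_0$. So for $S$ of order $h$ we have $|\nabla G_Sv_{l+1}|\le C$ and, by \eqref{G2}, $|D^2G_Sv_{l+1}|\le C\Lambda$. The claim follows from \eqref{herm}.
\end{proof}

For words of length at most $2\bar v/c$, Assumptions \ref{A}(iii),(iv) show that $\Gamma_\bu$ is non-expansive with a $C$-Lipschitz derivative, and that $\ell_\bu$ is $C$-Lipschitz. They also show that at every $(x,t)$ there is a vector $p$ with $|p|\le C$ and
\begin{equation}\label{semi}
\ell_\bu(x+e,t)\le\ell_\bu(x,t)+p\cdot e+C|e|^2\qquad\text{for all }e.
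\end{equation}
We use this to bound the loss from postponing an intervention by one step.

\begin{Lem}\label{post}
If $l_0-m\le i<n$ and $\beta_i(z,x)>0$, then there is a point $y$ with
\[
v_{i+1}(zy,y)\ge v_i(z,x)+\tfrac34c,\qquad\beta_i(z,x)\le Ch\big(\Lambda+L_{i+1}(zy,y)\big).
\]
\end{Lem}
\begin{proof}
Let $\bu$ be an optimal word, which is not empty, and put $y=\Gamma_\bu x$ and $L=L_{i+1}(zy,y)$. Then $v_i(z,y)\ge v_i(z,x)+c$, and the first claim follows from \eqref{lsc}.

Let $Y$ be the Euler step from $(i,z,x)$, so that $|\E\Gamma_\bu Y-y|+\E|\Gamma_\bu Y-y|^2\le Ch$. We apply $\bu$ at time $t_{i+1}$, which for $i+1=n$ is covered by Assumptions \ref{A}(v). Using Lemma \ref{mem}, \eqref{semi} and \eqref{L}, we get
\begin{align*}
w_i(z,x)&\ge\E[v_{i+1}(zx,\Gamma_\bu Y)-\ell_\bu(Y,t_{i+1})]-Ch\\
&\ge\E v_{i+1}(zy,\Gamma_\bu Y)-\ell_\bu(x,t_i)-C\Lambda h\\
&\ge v_{i+1}(zy,y)-\ell_\bu(x,t_i)-C(\Lambda+L)h.
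\end{align*}
By \eqref{L} we also have $w_i(z,y)\le v_{i+1}(zy,y)+C(1+L)h$. Since $v_i(z,x)=w_i(z,y)-\ell_\bu(x,t_i)$, the second claim follows.
\end{proof}

Say that $(j,z',y)$ is \emph{near} $(i,z,x)$ if $0\le t_j-t_i\le r_0^2$, $z'$ extends $z$, and $|y-x|\le r_0$. By \eqref{lsc} we can choose $r_0\ge1/C$, with $r_0^2\le\theta$, such that
\begin{equation}\label{near}
v_j(z',y)\ge v_i(z,x)-\tfrac14c\qquad\text{at all points near }(i,z,x).
\end{equation}

\begin{Lem}\label{inter}
If $l_0-m\le i<n$ and $\beta\le\kappa h$ at all points near $(i,z,x)$, then $L_i(z,x)\le C(\Lambda+\kappa)\log\frac1h$.
\end{Lem}
\begin{proof}
Put $A=\Lambda+\kappa$ and $k_*=(n-i)\wedge\lfloor r_0^2/h\rfloor$, so that $1\le k_*\le m$. For $k\le k_*$ let
\[
\phi_k=v_{i+k}(zx\cdots x,\cdot),\qquad S_k=h\sum_{j=i}^{i+k-1}\Sigma(t_j,x,z_{j-m},\dots,z_{j-qm}).
\]
We claim that, for $0\le k<k'\le k_*$ and all $y$,
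\begin{equation}\label{heat}
|\phi_k(y)-G_{S_{k'}-S_k}\phi_{k'}(y)|\le CA(k'h+|y-x|^2).
\end{equation}
Run the uncontrolled Euler chain $X$ from $(i+k,zx\cdots x,y)$ up to the index $i+k'$. With $\omega=\max_j|X_j-x|$ we have $\E\omega^2\le C(k'h+|y-x|^2)$. Along the chain, $v_j=\beta_j+hf_j+\E_jv_{j+1}$. Stopping when $|X_j-x|>r_0$, we see that $\phi_k(y)$ differs from the mean of $v_{i+k'}$ at the end of the chain by at most $(\kappa+R)k'h+2\bar v\,r_0^{-2}\E\omega^2$.

Replacing the new entries of the history with $x$ costs $C\Lambda k'h$, by Lemma \ref{mem}. Dropping the drift, and freezing the present argument of $b$ at $x$, moves the endpoint by at most $Ck'h+C(k'h\,\E\omega^2)^{1/2}$ in $L^2$. Since $\phi_{k'}$ is $C$-Lipschitz, \eqref{heat} follows.

Put $\psi_k=G_{S_k}\phi_k$. As scales we use the powers of two below $k_*$, together with $k_*$. For consecutive scales $k<k'$, \eqref{heat} and \eqref{G2} give
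\[
|D^r(\psi_k-\psi_{k'})(y)|\le CA(kh)^{1-r/2},\qquad r=1,2,\quad|y-x|^2\le kh.
\]
Furthermore $|D^2\psi_{k_*}|\le C$ everywhere, because either $\phi_{k_*}=g$ or $k_*h\ge r_0^2/2$. Let $p=\nabla\psi_1(x)$. Summing over the scales, we obtain
\[
|\nabla\psi_k(x)-p|\le CA\sqrt{kh},\qquad|D^2\psi_k(y)|\le CA\log\tfrac1h\quad\text{for }|y-x|^2\le kh.
\]
Given $e$, take the least scale $k$ with $kh\ge|e|^2$, or $k=k_*$ if there is none. Then $kh\le2|e|^2+h$. By \eqref{heat}, $|\phi_0-\psi_k|\le CA(|e|^2+h)$ at $x$ and at $x+e$. Taylor's formula for $\psi_k$ now gives \eqref{L} with the stated constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Assume \eqref{ind}. Let $\mathcal L(\lambda)$ be the supremum of $L_i(z,x)$ over the points with $i\ge l_0-m$ and $v_i(z,x)\ge\lambda$, with $\mathcal L(\lambda)=0$ if there are none. At any point near one of these, \eqref{near} and Lemma \ref{post} give $\beta\le Ch(\Lambda+\mathcal L(\lambda+c/2))$. By Lemma \ref{inter},
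\[
\mathcal L(\lambda)\le C\log\tfrac1h\,\big(\Lambda+\mathcal L(\lambda+c/2)\big).
\]
Since $|v_i|\le\bar v=O(R)$, it takes $O(R)$ iterations to get $L_i\le(C\log\frac1h)^{O(R)}\Lambda$ for all $i\ge l_0-m$. Start from $l_0=n-1$ and repeat this $\lceil T/\theta\rceil$ times. By \eqref{R},
\[
L_i\le\exp\big(O(R\log\log\tfrac1h)\big)\prec1\qquad\text{for all }i.
\]
In particular \eqref{Dr} holds. Lemma \ref{mem} now gives (R3), and Lemma \ref{post} gives $\beta_i\prec h$.

By \eqref{L}, $w_i(z,x)=v_{i+1}(zx,x)+\tO(h)$. Combining this with $\beta_i\prec h$ and (R3), and iterating, we obtain
\begin{equation}\label{tlip}
|v_j(z',x)-v_i(z,x)|\prec t_j-t_i\qquad\text{whenever $z'$ extends }z.
\end{equation}
So (R1) holds with the vector $p$ of \eqref{L}. By \eqref{G2} this vector is within $\tO(\sqrt h)$ of $p_i(z,x)$, which proves (R1).

For (R4), consider the formula \eqref{bell} for $w_i(z,y)$. Replacing $y$ with $x$ in $f_i,a_i,\Sigma_i$ and in the history costs $\tO(h|y-x|)$, by \eqref{Dr} and (R3). What remains is a constant plus $\psi(y+ha_i(z,x))$, where $|D^2\psi|\prec1$ and $\nabla\psi(x)=p_i(z,x)$. This proves (R4).

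For (R2), let $j<n$ and use the word that is optimal at $y$ also at $y+e$. By (R4) and \eqref{semi} there is a vector $p'$ with
\[
v_j(z',y+e)\ge v_j(z',y)+p'\cdot e-\tO(|e|^2+h|e|)\qquad\text{for all }e.
\]
For $j\ge n$ this holds with $p'=\nabla g(y)$. Letting $e\to0$ gives $|\nabla_yv_j(z',y)-p'|\prec h$. Comparing with (R1) at $y$ and $y+e$, for $|e|=|y-x|+\sqrt\delta$, gives $|p'-p_i(z,x)|\prec|e|$. This proves (R2).

Finally, suppose that $\beta_j(z',y)>0$, so that $\gamma_j(z',y)=0$. Use the maximizer in $\M v_j(z',y)$ at the points $y\pm e$. By \eqref{L} and \eqref{semi}, the second difference of $\M v_j(z',\cdot)$ at $y$ is at least $-\tO(|e|^2+h)$, while that of $v_j(z',\cdot)$ is at most $\tO(|e|^2+h)$. Hence
\[
\gamma_j(z',y+e)+\gamma_j(z',y-e)\prec|e|^2+h.
\]
Both terms are nonnegative, so $\gamma_j(z',x)\prec|y-x|^2+h$. By \eqref{tlip} and the Lipschitz continuity of $\ell$ in time, $|\gamma_i(z,x)-\gamma_j(z',x)|\prec t_j-t_i$. This proves (R5).
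\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first \eqref{R}, and take $\eta=\varepsilon/2$. Theorems \ref{ver} and \ref{exist}, applied to (E), give
\[
V\ge J(\nu^h)\ge V^h-O(h^{1-\varepsilon}).
\]
Next apply them to (D) with the step $h/2^r$, $r\ge1$, for which \eqref{R} still holds. The rule is then an admissible control in the Euler problem of step $h/2^{r-1}$. Hence
\[
V^{h/2^{r-1}}\ge V^{h/2^r}-O\big((h/2^r)^{1-\varepsilon}\big).
\]
Summing over $r$ and using Lemma \ref{stab}, we get $V^h\ge V-O(h^{1-\varepsilon})$. This proves the theorem under \eqref{R}, and in particular for bounded $a$ and $f$.

Otherwise $|\Gamma(x,u)|\le K\vee|x|$. Truncate $a$ and $f$ as in the statement, at the radius $\varrho=(\log\frac1h)^{2/3}$. The Lipschitz constants do not increase, and \eqref{R} holds. Let $\phi$ be a smooth nondecreasing function of $|x|$ that is constant for $|x|\le K$ and equals $|x|$ for large $|x|$. Impulses do not increase $\phi(X)$. By It\^o's formula and Gr\"onwall's lemma, $\sup|X|=O(1+\sup|M|)$, where $M$ is a Brownian integral with a bounded integrand. So $\sup|X|$ has Gaussian tails, uniformly over all controls, for the exact and the Euler system, with or without truncation.

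Given a control for the truncated or the untruncated system, use it in the other one until the state leaves the ball of radius $\varrho$, and make no further impulses. The two states agree until then. Since $\ell>0$ and $f$ has linear growth, the expected reward decreases by at most $O(e^{-c'\varrho^2})=O(h)$, for some $c'>0$. Thus truncation changes $V$ and $V^h$ by $O(h)$, and the rule loses at most $O(h)$ when it is transferred in this way.
\end{proof}

\section{Applications to switching, the Markovian case and examples}
\subsection{Switching and the Markovian case}
If $a,b,f$ do not depend on the delayed states, we may take $\theta=T$. Theorem \ref{main} then gives the order $1-\varepsilon$ for Markovian impulse control under Assumptions \ref{A}, in any dimension.

The theorem also covers optimal switching, with delays as in \cite{Pe} or without them as in \cite{GKP}. Add to the state a mode in a finite set, constant before time $0$. It changes only at impulses, and the new mode is a continuous function of the old mode and of $u$. All data may depend on the mode, and $a,b,f$ may also depend on the delayed modes.

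\begin{Cor}\label{switch}
Suppose that Assumptions \ref{A} hold for all values of the modes, with the same alternative in (vi) and with the change of mode included in (v). Then Theorem \ref{main} holds.
\end{Cor}
\begin{proof}
Let translations and derivatives act on the Euclidean component. Whenever the proof compares two nearby present states, they have the same mode, and equal words preserve this. Entries of histories with different modes are compared only through the boundedness of the coefficients. Accordingly, $1\wedge|z_l-\tilde z_l|$ is read as $1$ for such entries in Lemma \ref{mem} and (R3). In Lemma \ref{quad} the mode is constant on each translate, and its finitely many values are included in $x^*$. Nothing else changes.
\end{proof}

\subsection{Examples on sharpness}
The exponent cannot exceed one. For $f(t,\cdot)=t$ and $g=0$ it is optimal never to intervene, and $V-V^h=Th/2$. We do not know whether the factor $h^{-\varepsilon}$ can be removed. In the next two examples, $c'$ denotes a positive constant.

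\emph{Without ellipticity.} Let $X_0=0$, $dX^1=dB$ and $dX^2=\cos X^1\,dB-\frac12\sin X^1\,dt$. Take $f=1\wedge|x_2-\sin x_1|$, $g=0$, $\Gamma(x,u)=x$ and $\ell=1$. Only Assumptions \ref{A}(ii) fails. Since $X^2=\sin X^1$, we have $V=0$. For the Euler scheme, Taylor's formula gives
\[
X^2_{t_i}-\sin X^1_{t_i}=\tfrac12\sum_{j<i}\sin(B_{t_j})\big((\Delta B_j)^2-h\big)+O(h)\quad\text{in }L^4.
\]
For $t_i\ge T/2$ the second moment is at least $c'h$ and the fourth is $O(h^2)$. The Paley--Zygmund inequality gives $V^h-V\ge c'\sqrt h$.

\emph{Without semiconcavity.} In the setting of Corollary \ref{switch}, let $X=1+B$ and $f=0$, and start in mode $0$. An impulse sets the mode to $1$ and leaves $X$ unchanged. The function
\[
\psi(t,x)=\int_0^{T-t}(T-t-r)\frac{e^{-x^2/2r}}{\sqrt{2\pi r}}\,dr
\]
is bounded and Lipschitz. With $K_0=1+\sup\psi$, let $\ell=K_0-\psi(t,x)+1\wedge|x|$, and let $g$ equal $0$ in mode $0$ and $K_0$ in mode $1$. Only the semiconcavity of $\ell$ fails.

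Let $L$ be the local time of $X$ at $0$. Then $\psi(t,X_t)+\int_0^t(T-s)dL_s$ is a martingale. Switching at $\tau$, where $\tau=T$ means never, therefore earns
\[
\psi(0,1)-\E\Big[\int_0^\tau(T-s)dL_s+(1\wedge|X_\tau|)\mathbf 1_{\{\tau<T\}}\Big].
\]
The expectation vanishes when $\tau$ is the hitting time of $0$, capped at $T$. So $V=\psi(0,1)$.

Let $\sigma$ be the first grid time with $|X_\sigma|\le\sqrt h$. If $X$ hits $0$ before $T/4$, it is in $[-\sqrt h,\sqrt h]$ at the next grid time with conditional probability at least $1/2$. Hence $\mathbb P(\sigma\le T/2)\ge c'$. A Gaussian density with mean outside this interval is monotone on it, so the event $A=\{\sigma\le T/2,\ |X_\sigma|\ge\sqrt h/2\}$ has probability at least $c'/4$. Now let $\tau$ take values in the grid. On $A\cap\{\tau\le\sigma\}$ we have $|X_\tau|\ge\sqrt h/2$. On $A\cap\{\tau>\sigma\}$ the local time gained in the next step has conditional mean at least $c'\sqrt h$. After decreasing $c'$, we conclude that $V-V^h\ge c'\sqrt h$.

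\end{document}
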